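\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,enumerate,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}_p}
\newcommand{\cD}{\mathcal{D}_p}
\newcommand{\indi}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
\Large\bf Bounded-Velocity Stochastic Control under General Gaussian Demand:\\
How Far Threshold Policies Are from Optimal
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

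\begin{abstract}
We consider a resource whose capacity can change only at bounded speed, with linear costs for overage, shortage and adjustment. Gao, Lu, Sharma, Squillante and Bosman showed that a threshold policy is optimal when demand is a Brownian motion. We determine how far such policies can be improved when demand is an arbitrary continuous Gaussian process with stationary increments. The drift lies strictly within the speed limits, capacity starts equal to demand, and the cost is discounted or long-run average.

We prove a lower bound, explicit in the variance function, on the cost of every policy, including those that know the future. Let $\kappa$ be the largest ratio between opposite unit costs. When adjustments are free, a single threshold attains the bound within a factor $O(\kappa)$. The implied constant does not depend on the covariance, drift, speed limits or discount rate. When both adjustment costs are positive, and are small enough that adjusting can pay, two thresholds attain the bound within a factor $O(\kappa\sqrt{\log(2+\Lambda)})$. Here $\Lambda$ compares the cost of moving at full speed with the lower bound. Separate examples show that each of the two factors is needed and that the Gaussian assumption cannot be dropped. A saturated proportional policy removes the logarithm.
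\end{abstract}

\section{Introduction}\label{sec:intro}
Many resource allocation problems require a capacity that changes slowly to follow a demand that changes quickly. Excess capacity is wasted, a shortage must be covered by a less profitable resource, and adjustments may carry a price. Gao et al.~\cite{Gao} formulated this as a bounded-velocity stochastic control problem and solved it for Brownian demand. Their optimal policy looks only at the current difference between capacity and demand. It raises capacity at full speed below one threshold, lowers it at full speed above another, and otherwise does nothing.

This simplicity comes from the independence of Brownian increments. If the noise is correlated, the past helps to predict the future, and the state of the control problem is in general the whole history of demand. It is then natural to expect that a policy based on forecasts can beat every threshold policy by a large factor. We ask how large this factor can be, over all Gaussian demands with stationary increments.

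\subsection{Motivating applications}
The applications in~\cite{Gao} include data centers and communication networks. Network traffic is known to be strongly correlated~\cite{Leland}, and fractional Brownian motion is a standard model for it~\cite{Norros}. A load may also combine slow trends, oscillations and fast noise. The class studied here contains all independent sums of Gaussian components of these kinds.

A second application is in signal processing. The threshold policy with both thresholds at zero is the ideal slew-rate limiter, which is the small-step limit of a delta modulator. Its error on Gaussian signals is known as slope overload noise~\cite{Prot}. Our results compare its mean absolute error with that of the best approximation obeying the same speed limit.

\subsection{Related work}
The bounded-velocity follower problem goes back to Bene\v{s} et al.~\cite{BSW}. The closest work to ours is~\cite{Gao}, whose costs and constraints we keep. Both papers treat Brownian targets. Cai et al.~\cite{CRT} derive asymptotic lower bounds for tracking It\^o processes when control costs are small. Lifshits and Setterqvist~\cite{LS} compare adaptive and non-adaptive approximations of Brownian motion within a tube.

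For general processes with stationary increments, Kabluchko and Lifshits~\cite{KL} solve an approximation problem with quadratic costs, where linear filtering applies. Nutz and Voss~\cite{NV} derive convergence rates for stochastic tracking, with fractional Brownian targets among their examples. Autran~\cite{Autran} finds the small-cost asymptotics for tracking fractional Brownian motion with quadratic loss, proportional costs and no speed limit. His lower bound also covers anticipative controls, and the elementary estimate in our Appendix~\ref{sec:short} is of the same kind as his Lemma~2.7. In contrast with these works, we impose a hard speed limit and seek bounds that are uniform over all covariances. We know of no earlier guarantee of this kind for threshold policies.

Our problem is also related to Gaussian queues, since a capacity that lags behind demand at full speed accumulates a backlog. For Brownian input, the mean backlog is given by the continuous form of Spitzer's identity~\cite{Spitzer}, and our lower bound is modeled on that formula. Bisewski et al.~\cite{BDM} bound the mean backlog for fractional Brownian input. The control problem differs from the queue in that a brief spike in demand can be ignored at little cost.

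\subsection{Our contributions}
Throughout, the drift lies strictly within the speed limits and capacity starts equal to demand. The adjustment costs either both vanish, or are both positive and satisfy the conditions of Case~1 in~\cite{Gao}. Under these assumptions we obtain the following.
\begin{enumerate}[(i)]
\item We give a lower bound on the cost of every policy, anticipative or not, in terms of the variance function of the demand (Theorem~\ref{thm:lower}). It determines the optimal cost within a factor $O(\kappa)$, where $\kappa$ measures the asymmetry of the costs.
\item With free adjustments, a single threshold is within $O(\kappa)$ of this bound (Theorem~\ref{thm:free}). With symmetric costs and symmetric speed margins, the threshold is exactly the one found in~\cite{Gao}. In that case no covariance structure, and no amount of foresight, allows their policy to be improved by more than a universal constant.
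\item With adjustment costs, two-threshold policies lose a further factor of at most $O(\sqrt{\log(2+\Lambda)})$, and a saturated proportional policy avoids this loss (Theorem~\ref{thm:costly}). The quantity $\Lambda$ is defined in~\eqref{eq:F}.
\item The logarithmic loss does occur, even with symmetric costs (Theorem~\ref{thm:log}). The factor $\kappa$ is needed for single thresholds (Theorem~\ref{thm:kappa}), and no such guarantee holds for non-Gaussian demand (Proposition~\ref{prop:nongauss}).
\end{enumerate}

The main difficulty is that the cost may be governed by rare episodes in which demand outruns capacity. Changing a variance or a speed by a constant factor can then change the cost by an unbounded factor. We therefore compare variances exactly, and place all constant losses in the time scale.

Section~\ref{sec:math} defines the model. Section~\ref{sec:main} presents the lower and upper bounds, and Section~\ref{sec:main2} presents the examples. Section~\ref{sec:conclusion} concludes, and the proofs are in the appendices.

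\section{Mathematical Models}\label{sec:math}

\subsection{System model: Gaussian demand}
The demand is
\[
D(t)=D(0)+bt+G(t),
\]
where $G\not\equiv0$ is a centered Gaussian process with continuous paths, stationary increments and $G(0)=0$. We take $G$ to be defined on all of $\R$. We write
\[
v(t):=\sqrt{\E\,G(t)^2},\qquad \bar v(t):=\max_{0\le r\le t}v(r).
\]
The model of~\cite{Gao} is the case $v(t)=\sigma\sqrt t$.

The speed limits are $\theta_\ell<0<\theta_u$, and we assume that $\theta_\ell<b<\theta_u$. The smaller speed margin and the larger speed are
\[
a:=\min\{\theta_u-b,\;b-\theta_\ell\},\qquad \Theta:=\max\{\theta_u,\,-\theta_\ell\}.
\]

\subsection{System model: Control policies}
A \emph{policy} is a measurable process $P$ with absolutely continuous paths, such that $P(0)=D(0)$ and $\theta_\ell\le\dot P\le\theta_u$. It is \emph{nonanticipative} if it is adapted to the completed filtration of $D$. We put $X:=P-D$.

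The \emph{threshold policy} with thresholds $L\le U$ is given, for almost every $t$, by
\begin{equation}\label{eq:policy}
\dot P(t)=\begin{cases}\theta_u,&X(t)<L,\\ 0,&L<X(t)<U,\\ \theta_\ell,&X(t)>U.\end{cases}
\end{equation}
At a threshold, $\dot P$ may take any value between the two adjacent ones. This convention is needed for smooth demand and has no effect for Brownian demand.

A solution exists for every continuous demand path, by Lipschitz approximation of the feedback and the Arzel\`a--Ascoli theorem. Since the feedback is nonincreasing, the distance between two solutions cannot grow. The solution is therefore unique and nonanticipative.

\section{Main Results: Lower and Upper Bounds}\label{sec:main}
In this section we formulate the control problem and introduce the quantity that governs its value. We then state the lower bound, followed by upper bounds without and with adjustment costs.

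\subsection{Problem formulation}
Fix a discount rate $\alpha\ge0$ and let $H:=1/\alpha\in(0,\infty]$. For a nonnegative process $f$, define
\[
\av{f}:=\alpha\int_0^\infty e^{-\alpha t}\,\E f(t)\,dt\quad(\alpha>0),\qquad
\av{f}:=\limsup_{n\to\infty}\frac1n\int_0^n\E f(t)\,dt\quad(\alpha=0).
\]
As shown in~\cite[Section~3.2]{Gao}, by a calculation that does not use the Brownian assumption, maximizing the discounted net-benefit amounts to minimizing
\begin{equation}\label{eq:J}
J(P):=\big\langle\,\cC_+X^++\cC_-X^-+\cI\dot P^++\cD\dot P^-\big\rangle .
\end{equation}
Here $\cC_+,\cC_->0$ are the unit costs of overage and shortage, and $\cI,\cD$ are the unit costs of increasing and decreasing capacity. All our ratios refer to this cost. Let $V$ be its infimum over nonanticipative policies, and $V^\circ\le V$ its infimum over all policies.

We assume throughout that one of the following holds.
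\begin{itemize}
\item[] Case 1: $\cI=\cD=0$.
\item[] Case 2: $\cI,\cD>0$, with $\alpha\cD<\cC_+$ and $\alpha\cI<\cC_-$.
\end{itemize}
Both lie within the regime of~\cite[Theorem~1]{Gao}.

\subsection{Preliminaries}
We write $x\lesssim y$ if $x\le cy$ for a universal constant $c$, and $x\asymp y$ if also $y\lesssim x$. We denote a standard normal variable by $\xi$ and its tail by $\bar\Phi$. Define
\[
\cC:=\min\{\cC_+,\cC_-\},\qquad \tau:=\frac{\min\{\cI,\cD\}}{\cC},\qquad
\kappa:=\max\Big\{\frac{\cC_+}{\cC_-},\frac{\cC_-}{\cC_+},\frac{\cI}{\cD},\frac{\cD}{\cI}\Big\},
\]
omitting the last two ratios in Case~1. Note that $\tau\le H$. Next, let
\begin{align}
T_0&:=\sup\{T\in[0,\infty):\ T\le H,\ \bar v(T)\ge aT\},\nonumber\\
S&:=\bar v(T_0)+\int_{T_0}^{H}\E\big(G(t)-at\big)^+\,\frac{dt}{t},\label{eq:S}\\
F&:=S+\tau|b|+\bar v(\tau),\qquad\qquad \Lambda:=\tau\Theta/F,\label{eq:F}
\end{align}
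with $S=F=\infty$ if $T_0=\infty$.

On time scales below $T_0$, typical fluctuations of demand are too fast to follow, and they cost $\bar v(T_0)$. On longer scales demand outruns capacity only occasionally. These episodes are counted by the integral in~\eqref{eq:S}, whose integrand is that of Spitzer's formula. The last two terms of $F$ account for following the trend, and for fluctuations that are too brief to be worth an adjustment.

\subsection{A lower bound for all policies}
\begin{theorem}\label{thm:lower}
Under the assumptions above, every policy, whether or not it is nonanticipative, satisfies
\[
J(P)\gtrsim\cC F .
\]
\end{theorem}

Thus the contributions of the different time scales in~\eqref{eq:S} add up, even for a controller who sees the whole demand path in advance.

\subsection{Case 1: $\boldsymbol{\cI=\cD=0}$}
\begin{theorem}\label{thm:free}
Suppose that $\cI=\cD=0$ and $F<\infty$. Then there is a number $\delta$ such that the threshold policy with $L=U=\delta$ satisfies
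\[
J(P)\lesssim\kappa\,\cC F\lesssim\kappa V^\circ .
\]
If $b=(\theta_\ell+\theta_u)/2$, one can take $\delta=0$.
\end{theorem}

In general $\delta$ depends on the covariance; it is constructed in Appendix~\ref{sec:barrier}. When $b$ is the midpoint of the speed range and $\cC_+=\cC_-$, the Brownian threshold of~\cite[Corollary~2]{Gao} is zero for every volatility and every positive discount rate. That policy, used without any change, is then within a universal factor of the optimum for every demand in our class.

\subsection{Case 2: $\boldsymbol{\cI>0}$ and $\boldsymbol{\cD>0}$}
\begin{theorem}\label{thm:costly}
Suppose that Case~2 holds and $F<\infty$.
\begin{enumerate}[I.]
\item There are thresholds $L<U$ for which the policy~\eqref{eq:policy} satisfies
\[
J(P)\lesssim\kappa\,\cC F\sqrt{\log(2+\Lambda)} .
\]
\item Let $T:=\max\{T_0,\tau\}$. The saturated proportional policy
\begin{equation}\label{eq:prop}
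\dot P(t)=b-\max\big\{-a,\,\min\{a,\,X(t)/T\}\big\}
\end{equation}
satisfies $J(P)\lesssim\kappa\,\cC F$.
\end{enumerate}
\end{theorem}

Like a threshold policy, \eqref{eq:prop} uses only the current value of $X$. It depends on the covariance only through the single number $T$. Combining the three theorems gives the order of the optimal cost.

\begin{corollary}\label{cor:value}
In Cases~1 and~2, $\;\cC F\lesssim V^\circ\le V\lesssim\kappa\,\cC F$.
\end{corollary}

For example, let $G$ be fractional Brownian motion with $v(t)=\sigma t^h$. Take $\alpha=0$, $\cC_\pm=1$ and free adjustments. Then $T_0=(\sigma/a)^{1/(1-h)}$, and evaluating~\eqref{eq:S} gives, uniformly in $h\in(0,1)$,
\[
V\asymp(1-h)\,\E|\xi|^{1/(1-h)}\;\sigma^{1/(1-h)}a^{-h/(1-h)} .
\]

\section{Main Results: Limits of Threshold Policies}\label{sec:main2}
In this section we show that the losses in Theorems~\ref{thm:free} and~\ref{thm:costly} are real. All the examples have $b=0$ and $\alpha=0$.

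\subsection{Adjustment costs}
\begin{theorem}\label{thm:log}
Let $\cC_\pm=\cI=\cD=1$ and $\theta_u=-\theta_\ell=\Theta$. Let
\[
G(t)=W(t)+Z(t)-Z(0),
\]
where $W$ is a standard Brownian motion and $Z$ is an independent centered stationary Gaussian process with covariance $e^{-|t|}\cos\Theta t$. For all sufficiently large $\Theta$ we have $V\asymp1$ and $\Lambda\asymp\Theta$, whereas every choice of thresholds $L\le U$ gives
\[
J(P)\gtrsim\sqrt{\log\Theta}.
\]
\end{theorem}

The process $Z$ is a fast oscillation with a slowly varying amplitude. A narrow interval $[L,U]$ makes the policy chase the oscillation whenever the amplitude is large. A wide interval lets the Brownian part wander whenever the amplitude is moderate. Together with Theorems~\ref{thm:lower} and~\ref{thm:costly}, this shows that for $\kappa=1$ and large $\Lambda$ the worst-case loss of the best threshold policy has exact order $\sqrt{\log\Lambda}$.

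\subsection{Asymmetric costs}
\begin{theorem}\label{thm:kappa}
Let $\cC_+=1$, $\cC_-=\kappa\ge1$, $\cI=\cD=0$ and $\theta_u=-\theta_\ell=1$. There is a Gaussian demand in our class with $0<V<\infty$ such that every threshold policy with $L=U$ satisfies $J(P)\gtrsim\kappa V$.
\end{theorem}

Here shortages are rare and predictable. A forecasting policy builds capacity ahead of them and pays only for overage. Hence, with free adjustments, the worst-case loss of the best single threshold has exact order $\kappa$.

\subsection{Non-Gaussian demand}
\begin{proposition}\label{prop:nongauss}
Let $\cC_\pm=1$, $\cI=\cD=0$ and $\theta_u=-\theta_\ell=1$. For every $n\ge2$ there is a bounded, continuous, stationary, non-Gaussian demand with $V\le1/(2n+1)$ such that every threshold policy with $L=U$ has cost at least $1/3$.
\end{proposition}

\section{Conclusions}\label{sec:conclusion}
We bounded the gain available over threshold policies when Brownian demand is replaced by any continuous Gaussian demand with stationary increments. With free adjustments and comparable overage and shortage costs, the gain is at most a constant factor. With adjustment costs it can be unbounded, and proportional feedback recovers it up to a factor $O(\kappa)$.

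The universal constants in our proofs are large, and we have not tried to optimize them. We have shown that the factors $\kappa$ and $\sqrt{\log\Lambda}$ are needed separately, but not that their product is needed. The case in which exactly one adjustment cost vanishes is not covered.

\appendix
\section{Proofs of Results in Section~\ref{sec:main}}
We first fix notation and split the demand into slow and fast parts. We then prove Theorems~\ref{thm:lower} and~\ref{thm:free}, each in three steps, and finally Theorem~\ref{thm:costly}.

\subsection{Notation and standard facts}
Let $\bar J(P):=\av{|X|+\tau|\dot P|}$. Since $\cC\bar J\le J\le\kappa\,\cC\bar J$, it suffices to compare $\bar J$ with $F$. We divide capacity and demand by $a$ and, if necessary, reverse their signs. We may thus assume that
\[
a=\theta_u-b=1,\qquad a':=b-\theta_\ell\ge1 .
\]
The relative speed $w:=\dot P-b$ lies in $[-a',1]$, and $X(t)=\int_0^tw-G(t)$.

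We use four standard facts; see~\cite{Lif} for the first three and~\cite{Krengel} for the last. In (F1)--(F3), $N$ is a continuous centered Gaussian process on a compact interval, with variances at most $\eta^2$.
\begin{itemize}
\item[(F1)] \emph{Gaussian isoperimetry.} If $f$ is $1$-Lipschitz for the supremum norm, then $f(N)$ has the law of $\varphi(\xi)$ for some nondecreasing $\eta$-Lipschitz function $\varphi$. In particular, $\operatorname{Var}f(N)\le\eta^2$ and $\Prob(|f(N)-\E f(N)|>\eta y)\le2e^{-y^2/2}$.
\item[(F2)] \emph{Dudley's bound.} If $\E(N(u)-N(u'))^2\le A^2|u-u'|^{1/2}$ on $[1,2]$, then $\E\max_{[1,2]}N\lesssim A$.
\item[(F3)] \emph{Cameron--Martin formula.} If $\E N(t)^2=1$ and $c_t:=\operatorname{Cov}(N(\cdot),N(t))$, then $\E f(N)=\E[f(N-c_t)e^{N(t)-1/2}]$ for measurable $f\ge0$.
\item[(F4)] \emph{Maximal ergodic inequality.} If $g$ is a measurable stationary process, then $M:=\sup_{r>0}\frac1r\int_0^r|g|$ satisfies $\E M^2\le4\,\E g(0)^2$.
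\end{itemize}
With $m:=\E f(N)$, (F1) implies
\begin{equation}\label{eq:cx}
\E(f(N)-z)^+\le\E(m+\eta\xi-z)^+\qquad(z\in\R).
\end{equation}
Indeed, $m+\eta\xi-\varphi(\xi)$ is nondecreasing in $\xi$ and has mean zero. It therefore has a nonnegative integral over the half-line $\{\varphi(\xi)>z\}$.

\paragraph{Splitting the demand.}
By the spectral representation~\cite{Yaglom}, there is a measure $\mu$ on $[0,\infty)$ such that
\[
\frac{v(t)^2}{t^2}=\int\operatorname{sinc}^2(\omega t/2)\,\mu(d\omega),\qquad \operatorname{sinc}y:=\frac{\sin y}{y}.
\]
For $T>0$ put $\rho:=\bar v(T)/T$. Since $v$ is subadditive, $v(Tr)\le(1+r)\bar v(T)$, and hence
\[
\int\frac{T^2}{1+\omega^2T^2}\,\mu(d\omega)=\frac12\int_0^\infty v(Tr)^2e^{-r}\,dr\le\frac52\,\rho^2T^2 .
\]
Let $\mu_T$ be the restriction of $\mu$ to $[0,1/T]$. It follows that
\begin{equation}\label{eq:mass}
\mu_T([0,\infty))\le5\rho^2,\qquad \int_{\omega>1/T}\omega^{-2}\mu(d\omega)\le5\rho^2T^2 .
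\end{equation}
Cutting the spectral representation at frequency $1/T$ gives
\[
G(t)=G_T(t)-N(t)+N(0),\qquad G_T(t)=\int_0^tg .
\]
Here $g$ and $N$ are continuous centered stationary Gaussian processes, with variances at most $5\rho^2$ and $5\rho^2T^2$, and $g$ has spectral measure $\mu_T$. For any policy, the process $Y:=X-N$ satisfies
\begin{equation}\label{eq:Y}
Y(0)=-N(0),\qquad \dot Y=w-g .
\end{equation}

If $T_0=0$, then $\mu$ has mass at most $1$ by Fatou's lemma. In that case we also allow $T=0$, with $\rho:=0$, $\mu_0:=\mu$ and $G_0:=G$. By the definition of $T_0$, every finite $T\in[T_0,H]$ has either $\rho\le1$ or $T=T_0=H$.

\paragraph{Auxiliary functions.}
Define
\[
\psi(x):=\E(\sqrt x\,\xi-1)^+,\qquad \chi(x):=x^{3/2}e^{-1/(2x)},\qquad
s(t)^2:=\int(1-\omega^2t^2)^+\mu(d\omega).
\]
The function $\chi$ is increasing and convex on $[0,\infty)$, with $\chi(0)=0$. The usual normal tail bounds give $\psi\le\chi$ everywhere and $\psi\gtrsim\chi$ on $[0,1]$. We will also use
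\begin{equation}\label{eq:sinc}
(1-x^2)^+\le\operatorname{sinc}^4(x/4),\qquad (1-x^2)^+\le\operatorname{sinc}^2(x/2)\le\frac1{1+x^2/12}.
\end{equation}
The function $s$ is nonincreasing, and $s(t)\le v(t)/t<1$ for finite $t\in(T_0,H]$. Put
\[
\Sigma:=\int_{T_0}^H\chi\big(s(t)^2\big)\,dt .
\]

\subsection{Proof of Theorem~\ref{thm:lower}: Step 1}
We first show that $\Sigma$ can replace the integral in~\eqref{eq:S}. The following lemma is also the basis of the upper bounds.

\begin{lemma}\label{lem:mix}
Let $T\in[T_0,H]$ be finite, with $\rho\le1$. For $A\ge0$ define
\[
\Gamma(y):=\int\Big(1+\frac{\omega^2y^2}{12}\Big)^{-3/4}\mu_T(d\omega)+A\rho^2\Big(1+\frac{y^2}{12T^2}\Big)^{-3/4},
\]
omitting the second term if $T=0$. There is a constant $c_A$, depending only on $A$, such that
\[
\int_0^t\chi(\Gamma(y))\,dy\le c_A\,(1+t/H)\,\big(\bar v(T)+\Sigma\big)\qquad(0\le t<\infty).
\]
\end{lemma}

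\pf Let $\nu$ be $\mu_T$ plus an atom of mass $A\rho^2$ at $1/T$, and let $\nu=\mu$ if $T=0$. Put $s_\nu(y)^2:=\int(1-\omega^2y^2)^+\nu(d\omega)$.

For $y\ge T$ we have $s_\nu(y)=s(y)$. For $y<T$, \eqref{eq:mass} and $\rho\le1$ give $\chi(s_\nu(y)^2)\le(5+A)^{3/2}\rho$. Therefore
\[
\int_0^H\chi(s_\nu^2)\le\Sigma':=(5+A)^{3/2}\,\bar v(T)+\Sigma .
\]
The integrand is nonincreasing, so $\int_0^t\chi(s_\nu^2)\le(1+t/H)\Sigma'$ for every $t$.

Let $\zeta$ have density $\frac{21}{16}z(1+z)^{-11/4}$ on $(0,\infty)$. Two integrations by parts give $(1+x)^{-3/4}=\E(1-x/\zeta)^+$ for $x\ge0$. Hence $\Gamma(y)=\E\,s_\nu(y/\sqrt{12\zeta})^2$. By Jensen's inequality,
\[
\int_0^t\chi(\Gamma(y))\,dy\le\E\Big[\sqrt{12\zeta}\int_0^{t/\sqrt{12\zeta}}\chi(s_\nu^2)\Big]\le\big(\E\sqrt{12\zeta}+t/H\big)\Sigma' .
\]
Since $\E\sqrt\zeta<\infty$, the lemma follows. \qed

For later use, note that
\begin{equation}\label{eq:atom}
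\Big(1+\frac{y^2}{12T^2}\Big)^{-3/4}\ge\frac12\,(T/y)^{3/2}\qquad(y\ge T>0).
\end{equation}
We claim that, when $T_0$ is finite,
\begin{equation}\label{eq:equiv}
S\asymp\bar v(T_0)+\Sigma .
\end{equation}
This is trivial if $T_0=H$, so let $T_0<H$. The integral in~\eqref{eq:S} equals $\int_{T_0}^H\psi(v(t)^2/t^2)\,dt$. It is $\gtrsim\Sigma$ because $s(t)\le v(t)/t<1$.

For the converse, take $T=T_0$. By \eqref{eq:mass}, \eqref{eq:sinc} and \eqref{eq:atom}, for $t>T$,
\[
\frac{v(t)^2}{t^2}\le\int\frac{\mu_T(d\omega)}{1+\omega^2t^2/12}+\frac{60\rho^2T^2}{t^2}\le\Gamma(t),\qquad\text{with }A=120 .
\]
Lemma~\ref{lem:mix} and $\psi\le\chi$ now give~\eqref{eq:equiv}.

\subsection{Proof of Theorem~\ref{thm:lower}: Step 2}\label{sec:short}
Fix any policy and put
\[
J_n:=\frac1n\,\E\int_0^{2n}\big(|X|+\tau|\dot P|\big)\,dt .
\]
If $\alpha>0$, we take $n=H$, so that $J_n\le e^2\bar J$. If $\alpha=0$, we let $n\to\infty$, so that $\limsup J_n=2\bar J$.

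Because $w\le1$, for all $t,r\ge0$ we have
\begin{equation}\label{eq:inc}
G(t+r)-G(t)-r\le X(t)-X(t+r).
\end{equation}
Take positive parts and expectations, and average over $t\in[0,n]$. This gives $\E(G(r)-r)^+\le2J_n$ for $r\le n$.

Suppose that $T\le n$ and $\bar v(T)\ge T$. Choose $r\le T$ with $v(r)=\bar v(T)$. Then $v(r)\ge r$, so $\E(G(r)-r)^+\ge\bar v(T)\,\E(\xi-1)^+$. It follows that $\bar J\gtrsim\bar v(T_0)\ge T_0$. If $T_0=\infty$, this proves the theorem.

Similarly,
\[
|br+G(t+r)-G(t)|\le|X(t)|+|X(t+r)|+\int_t^{t+r}|\dot P| .
\]
Averaging gives $\E|br+G(r)|\le2J_n$ for $r\le\tau\le n$. The left side is at least $\max\{|b|r,\sqrt{2/\pi}\,v(r)\}$. Hence $\bar J\gtrsim\tau|b|+\bar v(\tau)$.

\subsection{Proof of Theorem~\ref{thm:lower}: Step 3}
By~\eqref{eq:equiv}, it remains to show that $\bar J\gtrsim\Sigma$. We do so by a Calder\'on--Zygmund selection of disjoint intervals on which demand outruns capacity.

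Consider the lengths $l=n2^{-j}$, $j\ge0$, with $l>T_0$ and $s(l)>0$. Since $s$ is nonincreasing,
\begin{equation}\label{eq:dyadic}
\int_{T_0}^n\chi(s^2)\le\chi(1)\,T_0+\sum_l l\,\chi\big(s(l)^2\big).
\end{equation}
Let $I\subset[0,n]$ be a dyadic interval of length $l$, with left half $I_-$, and put
\[
A_I:=\frac4{l^2}\int_{I_-}\big(G(t+l/2)-G(t)\big)\,dt .
\]
By~\eqref{eq:inc}, $\int_I|X|\ge\frac{l^2}4(A_I-1)$. The variance of $A_I$ is $\int\operatorname{sinc}^4(\omega l/4)\,\mu(d\omega)$, which is at least $s(l)^2$ by~\eqref{eq:sinc}.

Put $u:=1/s(l)\ge1$. Call $I$ \emph{marked} if $A_I$ exceeds $u+1/u$ times its standard deviation. A marked interval satisfies
\begin{equation}\label{eq:marked}
\int_I|X|\ge\frac{l^2}{4u^2}.
\end{equation}
Let $k(l):=\lfloor u^2/2\rfloor$, which is nondecreasing in $l$. The probability of being marked is
\[
p(l)=\bar\Phi(u+1/u)\asymp(k+1)^{-1/2}e^{-k},\qquad\text{and}\qquad
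\chi\big(s(l)^2\big)\asymp(k+1)^{-3/2}e^{-k}\asymp\frac{p(l)}{u^2}.
\]

We now discard some lengths. For each value of $k$ that occurs, keep only the largest $l$. As the lengths are geometric, this reduces the sum in~\eqref{eq:dyadic} by at most a universal factor. Next fix a large universal integer $m$, and keep one residue class of $k$ modulo $m$ that carries at least $1/m$ of the remaining sum. For $m$ large enough, every kept length $l$ satisfies
\[
\sum_{\text{kept }l'>l}p(l')\le p(l)/2 .
\]

Call an interval of a kept length \emph{selected} if it is marked and lies in no longer marked interval of a kept length. Selected intervals do not overlap. By the union bound, each interval of a kept length $l$ is selected with probability at least $p(l)/2$. There are $n/l$ such intervals, so~\eqref{eq:marked} gives
\[
J_n\ge\frac1n\,\E\int_0^n|X|\ge\sum_{\text{kept }l}\frac{l\,p(l)}{8u^2}\gtrsim\sum_l l\,\chi\big(s(l)^2\big).
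\]
Together with~\eqref{eq:dyadic} and $\bar J\gtrsim T_0$, this proves $\bar J\gtrsim\Sigma$ and completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:free}: Step 1}
We bound the backlog created by the slow part of the demand. The bound leaves room for a growing barrier, which will absorb the fast part.

\begin{lemma}\label{lem:queue}
Let $T\in[T_0,H]$ be finite. Put $\phi(r):=\bar v(T)(r/T)^{1/4}$, with $\phi:=0$ if $T=0$. For every $B\ge0$ there is a constant $c_B$, depending only on $B$, such that
\[
\E\sup_{0\le r\le t}\big\{G_T(r)-r+B\phi(r)\big\}\le c_B\,(1+t/H)\,\big(\bar v(T)+\Sigma\big)\qquad(0\le t<\infty).
\]
The same holds with $\pm(G_T(t)-G_T(t-r))$ in place of $G_T(r)$.
\end{lemma}

\pf The last statement follows because these processes have the same law. If $\rho>1$, then $T=H$, and it suffices to bound the supremum by $\int_0^t|g|+B\phi(t)$. So assume that $\rho\le1$.

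For $y>0$ let
\[
M_y:=\max_{1\le u\le2}\frac{G_T(uy)}{uy},\qquad m_y:=\E M_y\ge0,\qquad \beta_y:=m_y+B\rho(T/y)^{3/4}.
\]
For $r\in[y,2y]$, the expression in braces is at most $2y\,(M_y-m_y+\beta_y-1)^+$. Average this bound over $y\in[r/2,r]$ with weight $dy/(y\log2)$. The supremum is then at most
\begin{equation}\label{eq:supint}
\frac2{\log2}\int_0^t(M_y-m_y+\beta_y-1)^+\,dy .
\end{equation}

By~\eqref{eq:sinc}, the variables defining $M_y$ have variance at most
\[
\sigma_y^2:=\int\frac{\mu_T(d\omega)}{1+\omega^2y^2/12}.
\]
To bound $m_y$, let $K(x):=(e^{ix}-1)/(ix)$, so that $K(\omega r)$ is the transfer function of $G_T(r)/r$. We have $|K(x)|\le2/x$ and $|K'(x)|\le\min\{1/2,2/x\}$. For $u,u'\in[1,2]$ this gives
\[
|K(ux)-K(u'x)|\le\min\big\{x|u-u'|/2,\ 2|u-u'|,\ 4/x\big\},
\]
and therefore $|K(ux)-K(u'x)|^2\lesssim|u-u'|^{1/2}\min\{x^2,x^{-3/2}\}$. By (F2),
\begin{equation}\label{eq:my}
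m_y^2\lesssim\int\min\big\{(\omega y)^2,(\omega y)^{-3/2}\big\}\,\mu_T(d\omega).
\end{equation}

By~\eqref{eq:cx}, the integrand in~\eqref{eq:supint} has expectation at most
\[
e_y:=\E(\sigma_y\xi+\beta_y-1)^+ .
\]
For $y<T$, \eqref{eq:mass} and~\eqref{eq:my} give $e_y\le\sigma_y+\beta_y\lesssim\rho+B\rho(T/y)^{3/4}$. Hence $\int_0^Te_y\,dy\lesssim(1+B)\bar v(T)$.

For $y\ge T$ we convert the shift $\beta_y$ into variance. Let $\xi'$ be an independent copy of $\xi$ and let $\epsilon>0$. Restricting to the event $\{\xi'\ge\epsilon^{-1/2}\}$ gives
\[
\psi(\sigma_y^2+\epsilon\beta_y^2)=\E\big(\sigma_y\xi+\sqrt\epsilon\,\beta_y\xi'-1\big)^+\ge\bar\Phi(\epsilon^{-1/2})\,e_y .
\]
Now
\[
(1+x^2/12)^{-3/4}-(1+x^2/12)^{-1}\asymp\min\{x^2,x^{-3/2}\}\qquad(x>0).
\]
Take $\epsilon\le1$ to be a small enough universal constant, and $A=4B^2$. Then \eqref{eq:my} and~\eqref{eq:atom} yield
\[
\sigma_y^2+\epsilon\beta_y^2\le\sigma_y^2+2\epsilon m_y^2+2B^2\rho^2(T/y)^{3/2}\le\Gamma(y).
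\]
Thus $e_y\lesssim\chi(\Gamma(y))$, and Lemma~\ref{lem:mix} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:free}: Step 2}
The threshold will be a mean quantile of the fast part of the demand. Let $N$ be a continuous centered stationary Gaussian process with variance $\eta^2$. For $p\in(0,1)$, let $Q(p)$ be the number such that
\begin{equation}\label{eq:quantile}
\big|\{t\in[0,1]:N(t)>Q(p)\}\big|\le p\le\big|\{t\in[0,1]:N(t)\ge Q(p)\}\big| .
\end{equation}
It is unique because $N$ is continuous. It is $1$-Lipschitz in $N$ for the supremum norm, so (F1) applies. Its mean $q(p):=\E Q(p)$ is nonincreasing in $p$. Since $-N$ has the law of $N$, we have $q(1-p)=-q(p)$, and in particular $q(1/2)=0$.

\begin{lemma}\label{lem:quantile}
For $0<p\le1/4$ we have $q(p)-q(2p)\le6\eta$.
\end{lemma}

\pf We may assume that $\eta=1$. The shift $c_t$ in (F3) has $|c_t|\le1$, so it changes $N(t)-Q(2p)$ by at most $2$. Hence
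\[
\Prob\big(N(t)>Q(2p)\big)\ge\E\Big[e^{N(t)-1/2}\,\indi{N(t)>Q(2p)+2}\Big].
\]
Integrating over $t\in[0,1]$ and using~\eqref{eq:quantile} on both sides gives
\[
2p\ge p\,\E\Big[e^{Q(p)-1/2}\,\indi{Q(p)>Q(2p)+2}\Big].
\]
Suppose that $q(p)-q(2p)>6$. By Chebyshev's inequality, with probability at least $1/2$ both $Q(p)$ and $Q(2p)$ are within $2$ of their means. On this event $Q(p)>Q(2p)+2$, and $Q(p)>4$ because $q(2p)\ge0$. We obtain $2\ge e^{7/2}/2$, which is false. \qed

\subsection{Proof of Theorem~\ref{thm:free}: Step 3}\label{sec:barrier}
We show, for any value of $\tau$ and whenever $S<\infty$, that a suitable single threshold gives
\begin{equation}\label{eq:goal}
\E|X(t)|\lesssim(1+t/H)\,S\qquad\text{for all }t\ge0 .
\end{equation}
Since $\av{1+t/H}\le2$, this implies the theorem.

Suppose first that $T_0=0$, and take $\delta=0$. Let $t'$ be the last zero of $X$ in $[0,t]$. On $(t',t]$, the policy moves toward the demand at relative speed at least $1$. Hence $|X(t)|\le|G(t)-G(t')|-(t-t')$. Lemma~\ref{lem:queue} with $T=0$, together with~\eqref{eq:equiv}, gives~\eqref{eq:goal}.

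Now suppose that $T_0>0$. Rescale time and capacity by the same factor so that $T_0=1$, and split the demand at $T=1$. Then $\rho=\bar v(1)\ge1$, $\phi(r)=\rho r^{1/4}$, and $N$ has variance $\eta^2\le5\rho^2$. Define
\[
\varepsilon:=\frac1{1+a'}\le\frac12,\qquad \delta:=q(\varepsilon).
\]
The relative speed averages to zero when a fraction $\varepsilon$ of the time is spent descending. If $b$ is the midpoint of the speed range, then $\varepsilon=1/2$ and $\delta=0$.

\paragraph{Quantiles on successive blocks.}
For $k\ge1$ put $p_k:=\varepsilon k^{-2}$ and $p_k':=\varepsilon(2-k^{-2})$. We claim that
\begin{equation}\label{eq:qk}
q(p_k)-\delta\lesssim\eta\log(k+1),\qquad \delta-q(p_k')\lesssim\eta\log(k+1).
\end{equation}
The first bound follows by repeated use of Lemma~\ref{lem:quantile}. For the second, if $\varepsilon\le1/4$, then $q(p_k')\ge q(2\varepsilon)\ge\delta-6\eta$. If $\varepsilon>1/4$, then $\delta\le q(1/4)\le6\eta$ and
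\[
-q(p_k')\le-q\Big(1-\frac1{2k^2}\Big)=q\Big(\frac1{2k^2}\Big)\lesssim\eta\log(k+1).
\]

Fix $t$, and let $Q_k(\cdot)$ denote the quantiles of $N$ on the $k$th block $[t-k,\,t-k+1]$. Let $\Delta_k$ be the larger of $|Q_k(p_k)-q(p_k)|$ and $|Q_k(p_k')-q(p_k')|$. By (F1),
\[
\E\sum_{k\ge1}\big(\Delta_k-\rho\log(k+1)\big)^+\lesssim\rho .
\]
Also, $\log(k+1)\le1+4r^{1/4}$ for $r\in[k-1,k]$. In view of~\eqref{eq:qk}, there are a universal constant $B$ and a random variable $R\ge|N(0)|$ with $\E R\lesssim\rho$, such that the barrier $f(r):=R+B\phi(r)$ satisfies
\begin{equation}\label{eq:barrier}
Q_k(p_k)\le\delta+f(r),\qquad Q_k(p_k')\ge\delta-f(r)\qquad\text{for all }k\ge1,\ r\in[k-1,k].
\end{equation}

\paragraph{Lower bound on $Y(t)$.}
Let $t'$ be the last time in $[0,t]$ at which $Y(t')\ge-f(t-t')$. Such a time exists by~\eqref{eq:Y}. At a time $u\in(t',t]$ in the $k$th block, we have $w(u)=1$ unless $X(u)\ge\delta$. The latter forces
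\[
N(u)=X(u)-Y(u)>\delta+f(t-u)\ge Q_k(p_k),
\]
which holds for a time of at most $p_k$ within the block. Therefore
\[
\int_{t'}^tw\ge t-t'-(1+a')\sum_kp_k\ge t-t'-2 .
\]
With $r=t-t'$, \eqref{eq:Y} gives
\[
-Y(t)\le R+2+\big\{G_T(t)-G_T(t-r)-r+B\phi(r)\big\}.
\]

\paragraph{Upper bound on $Y(t)$.}
Now let $t'$ be the last time in $[0,t]$ at which $Y(t')\le f(t-t')$. Suppose that $u\in(t',t]$ lies in the $k$th block and $N(u)\ge Q_k(p_k')$. Then $X(u)>\delta$ by~\eqref{eq:barrier}, so $w(u)=-a'$.

On a block contained in $[t',t]$, the integral of $w$ is thus at most $1-(1+a')p_k'=-1+k^{-2}$. On the remaining partial block we use $w\le1$. Hence $\int_{t'}^tw\le-(t-t')+4$. With $r=t-t'$,
\[
Y(t)\le R+4+\big\{-(G_T(t)-G_T(t-r))-r+B\phi(r)\big\}.
\]

Finally, $|X(t)|\le|Y(t)|+|N(t)|$ and $\rho\ge1$. Lemma~\ref{lem:queue} and~\eqref{eq:equiv} give~\eqref{eq:goal}, and the proof is complete. \qed

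\subsection{Proof of Theorem~\ref{thm:costly}}

\subsubsection{Part I}
Let $X^\delta$ be the error of the single-threshold policy in~\eqref{eq:goal}. Take $L=\delta-d$ and $U=\delta+d$, where
\[
d:=F\sqrt{10\log(2+\Lambda)} .
\]
If $X-X^\delta>d$, then either $X^\delta<\delta$ or $X>U$. In both cases $X-X^\delta$ has a nonpositive derivative. The same argument applies on the other side, so $|X-X^\delta|\le d$ at all times. Hence $\av{|X|}\lesssim S+d\lesssim d$.

To bound the adjustment cost, split the demand at $T=\tau$ and put $z:=Y-\delta=X-\delta-N$. Suppose that $|N|<d$. Then $\dot P>0$ implies $X\le L$ and so $z<0$, while $\dot P<0$ implies $z>0$. It follows that
\[
|\dot P|+\operatorname{sgn}(z)\dot P\le2\Theta\,\indi{|N|\ge d}.
\]
Since $\dot z=\dot P-b-g$, we obtain, almost everywhere,
\begin{equation}\label{eq:tv}
|\dot P|\le-\frac{d|z|}{dt}+|b|+|g|+2\Theta\,\indi{|N|\ge d}.
\end{equation}
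Here $\tau|b|+\tau\E|g|\lesssim F$. The variance of $N$ is at most $5F^2$, so
\[
\tau\Theta\,\Prob(|N|\ge d)\le\frac{2\tau\Theta}{2+\Lambda}\le2F .
\]

If $\alpha=0$, the first term in~\eqref{eq:tv} contributes nothing in the limit, since its integral is at most $|z(0)|$. If $\alpha>0$, integration by parts bounds its contribution to $\tau\av{|\dot P|}$ by
\[
\tau\alpha\,\av{|Y-Y(0)|}\le\av{|X|}+2\,\E|N(0)|\lesssim d .
\]
Therefore $\bar J\lesssim d$, as required.

\subsubsection{Part II}
Since $T\ge\tau$, the policy~\eqref{eq:prop} satisfies $\tau|\dot P|\le\tau|b|+|X|$. It therefore suffices to prove that $\E|X(t)|\lesssim(1+t/H)F$. Split the demand at $T$, and note that $T\in[T_0,H]$ and $\rho T=\bar v(T)\le F$.

Fix $t$, and define
\[
M:=\sup_{r>0}\frac{|G_T(t)-G_T(t-r)|}{r},\qquad \gamma:=\min\{1,\,M+\rho\},\qquad f(r):=|N(0)|+\gamma T+\phi(r).
\]
By (F4), $\E\gamma\lesssim\rho$. Let $t'$ be the last time in $[0,t]$ at which $Y(t')\ge-f(t-t')$. For $u\in(t',t]$ we have
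\[
-X(u)/T\ge\gamma-\big(N(u)-\phi(t-u)\big)^+/T .
\]
Truncation to $[-1,1]$ is nondecreasing and $1$-Lipschitz, and it fixes $\gamma$. So $w(u)$ obeys the same lower bound, and
\begin{align*}
-Y(t)\le{}&|N(0)|+\gamma T+\frac1T\int_0^\infty\big(N(t-r)-\phi(r)\big)^+dr\\
&+\sup_{0\le r\le t}\big\{G_T(t)-G_T(t-r)-\gamma r+\phi(r)\big\}.
\end{align*}
The first two terms have expectation $\lesssim\rho T$. The third has expectation at most
\[
\rho T\int_0^\infty\E\big(\sqrt5\,\xi-x^{1/4}\big)^+dx\lesssim\rho T .
\]
On the event $\{\gamma<1\}$, the supremum is at most $\sup_r\{\phi(r)-\rho r\}\le\rho T$. On the event $\{\gamma=1\}$, it equals the nonnegative supremum in Lemma~\ref{lem:queue} with $B=1$.

Thus $\E Y(t)^-\lesssim(1+t/H)F$. By symmetry the same bound holds for $\E Y(t)^+$. Adding $\E|N(t)|\lesssim F$ completes the proof. \qed

\section{Proofs of Results in Section~\ref{sec:main2}}
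In this appendix we verify the three examples in turn.

\subsection{Proof of Theorem~\ref{thm:log}}
We may write $Z(t)=Z_1(t)\cos\Theta t+Z_2(t)\sin\Theta t$, where $Z_1$ and $Z_2$ are independent stationary Ornstein--Uhlenbeck processes with covariance $e^{-|t|}$. Here $a=\Theta$, $\tau=1$ and
\[
v(t)^2=t+2\big(1-e^{-t}\cos\Theta t\big)\in[t,\,t+4].
\]
For $\Theta\ge1$ it follows that $T_0\le3/\Theta$. Substituting $x=\Theta t$ in~\eqref{eq:S} gives
\[
S\le\sqrt7+\int_0^\infty\psi\Big(\min\Big\{1,\frac{x+4}{x^2}\Big\}\Big)dx\lesssim1 .
\]
Also $1\le\bar v(1)\le\sqrt5$. Hence $F\asymp1$ and $\Lambda\asymp\Theta$, and $V\asymp1$ by Corollary~\ref{cor:value}.

Fix thresholds and let $d:=(U-L)/2$. We distinguish two cases.

\textit{(i).} Suppose that $d\le\frac12\sqrt{\log\Theta}$, and let $t':=t+\pi/\Theta$. Capacity changes by at most $\pi$ on $[t,t']$, while $G(t')-G(t)$ has variance at least $2$. If $|G(t')-G(t)|>2d+\pi$, then $X(t)$ or $X(t')$ lies outside $[L,U]$. Outside this interval $|\dot P|=\Theta$. Averaging over $t$ gives
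\[
J(P)\ge\Theta\,\bar\Phi\Big(\frac{2d+\pi}{\sqrt2}\Big)\ge\Theta^{3/4-o(1)},
\]
which exceeds $\sqrt{\log\Theta}$ for large $\Theta$.

\textit{(ii).} Suppose that $d>\frac12\sqrt{\log\Theta}$. By symmetry we may assume that $U\ge d$. Let $t':=t+d^2$, and let $E_t$ be the event that
\[
G(t')-G(t)\le-d\qquad\text{and}\qquad G(t')-G(u)\le d/2\quad\text{for all }u\in[t,t'] .
\]
We have $\dot P\ge0$ whenever $X<U$. Suppose that $E_t$ occurs. If $X\ge U$ somewhere in $[t,t']$, then considering the last such time gives $X(t')\ge U-d/2\ge d/2$. Otherwise $X(t')\ge X(t)+d$. In either case,
\[
|X(t)|+|X(t')|\ge d/2 .
\]

The event $E_t$ occurs if both of the following independent events do.
\begin{itemize}
\item $W(t')-W(t)\le-2d$, and $W(t')-W(u)\le d/4$ for all $u\in[t,t']$. By Brownian scaling, this has a universal positive probability.
\item $|Z_1|+|Z_2|\le d/8$ throughout $[t,t']$. By (F1) and a union bound over $\lceil d^2\rceil$ unit intervals, this has probability tending to $1$ as $d\to\infty$, independently of $\Theta$.
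\end{itemize}
Thus $\Prob(E_t)\gtrsim1$ for large $\Theta$. Averaging over $t$ gives $J(P)\gtrsim d\gtrsim\sqrt{\log\Theta}$. \qed

\subsection{Proof of Theorem~\ref{thm:kappa}}
Take $D=G$, where $\mu$ is $\lambda^2$ times Lebesgue measure on $[0,1]$ and $\lambda:=1/(4+4\kappa)$. Then $v(t)^2\le\lambda^2\min\{t^2,\pi t\}$. Hence $T_0=0$ and $0<F=S<\infty$, and $V>0$ by Theorem~\ref{thm:lower}.

Every derivative of $G$ has variance at most $\lambda^2$, so the paths of $G$ are real analytic. Any initial segment therefore determines the whole path, and every policy that is a function of the path is nonanticipative. Define
\[
\bar P(t):=\sup_{u\in\R}\{G(u)-|t-u|\},\qquad P(t):=\min\{\bar P(t),\,t\}.
\]
Then $P$ is $1$-Lipschitz and $P(0)=0$. By Lemma~\ref{lem:queue} and~\eqref{eq:equiv},
\[
\E X(t)^+\le\E\big(\bar P(t)-G(t)\big)\le2\,\E\sup_{r\ge0}\{G(r)-r\}\lesssim S .
\]
Moreover, $\E X(t)^-\le\E(G(t)-t)^+\to0$. Hence $V\lesssim S$.

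Let $X^\delta$ be the error under the single threshold $\delta$. The law of $X^0$ is symmetric, so Theorem~\ref{thm:lower}, applied with unit overage and shortage costs, gives $\av{(X^0)^-}\gtrsim S$. It suffices to show that every threshold costs at least $\kappa\av{(X^0)^-}$.

For $\delta\le0$ this holds because $X^\delta\le X^0$, by monotonicity of the feedback. For $\delta>0$, put $\tilde X:=X^\delta-\delta$. This process obeys the same equation as $X^0$ but starts at $-\delta$, so $\tilde X\le X^0$. The running cost satisfies
\[
(X^\delta)^++\kappa(X^\delta)^-\ge\kappa\tilde X^-+\delta\big(1-(1+\kappa)\indi{\tilde X<0}\big).
\]

Suppose that $t\ge2\delta$ and $\tilde X(t)<0$. If $\tilde X$ has a last zero $t'$ before $t$, then $G(t)-G(t')>t-t'$. If it has no zero, then $G(t)>t-\delta\ge t/2$. In both cases $\sup_{r>0}|G(t)-G(t-r)|/r>1/2$. By (F4) and Markov's inequality, this has probability at most $4\lambda=1/(1+\kappa)$.

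The expected running cost is therefore at least $\kappa\,\E X^0(t)^-$ for all $t\ge2\delta$. This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:nongauss}}
Let $D$ be a piecewise linear function of period $4n+2$, shifted by a uniform random phase. Within one period it has the successive slopes
\[
2,\ 1,\ 0,\ -2,\ -1,\ 0\qquad\text{for the durations}\qquad1,\ n,\ n,\ 1,\ n,\ n .
\]

Under the threshold $\delta$ there is a periodic solution with $X=\delta-1$ on the segments of slope $1$ and $X=\delta+1$ on those of slope $-1$. It has $X=\delta$ during the last $n-1$ time units of each flat segment. During those times any other solution approaches it at unit speed, so every solution eventually coincides with it. The cost is thus at least
\[
\frac{n\,(|\delta-1|+|\delta+1|)}{4n+2}\ge\frac13 .
\]

A nonanticipative policy can learn the phase in finite time. It can then start moving at full speed one time unit before each steep segment, and otherwise follow the demand exactly. The error vanishes except for two triangles of area $1$ in each period. Hence $V\le2/(4n+2)$. \qed

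\begin{thebibliography}{99}
\bibitem{Autran} A.~Autran. Singular tracking of fractional Brownian motion under proportional costs. arXiv:2611.01727, 2026.
\bibitem{BSW} V.~E. Bene\v{s}, L.~A. Shepp, and H.~S. Witsenhausen. Some solvable stochastic control problems. \emph{Stochastics}, 4, 1980.
\bibitem{BDM} K.~Bisewski, K.~D\c{e}bicki, and M.~Mandjes. Bounds for expected supremum of fractional Brownian motion with drift. \emph{J. Appl. Probab.}, 58, 2021. arXiv:2005.04919.
\bibitem{CRT} J.~Cai, M.~Rosenbaum, and P.~Tankov. Asymptotic lower bounds for optimal tracking: a linear programming approach. \emph{Ann. Appl. Probab.}, 27, 2017.
\bibitem{Gao} X.~Gao, Y.~Lu, M.~Sharma, M.~S. Squillante, and J.~W. Bosman. Bounded-velocity stochastic control for dynamic resource allocation. arXiv:1801.01221, 2018.
\bibitem{KL} Z.~Kabluchko and M.~Lifshits. Least energy approximation for processes with stationary increments. \emph{J. Theoret. Probab.}, 30, 2017.
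\bibitem{Krengel} U.~Krengel. \emph{Ergodic Theorems}. De Gruyter, 1985.
\bibitem{Leland} W.~E. Leland, M.~S. Taqqu, W.~Willinger, and D.~V. Wilson. On the self-similar nature of Ethernet traffic (extended version). \emph{IEEE/ACM Trans. Networking}, 2, 1994.
\bibitem{Lif} M.~Lifshits. \emph{Lectures on Gaussian Processes}. Springer, 2012.
\bibitem{LS} M.~Lifshits and E.~Setterqvist. Energy of taut strings accompanying Wiener process. \emph{Stochastic Process. Appl.}, 125, 2015. arXiv:1405.1651.
\bibitem{Norros} I.~Norros. A storage model with self-similar input. \emph{Queueing Systems}, 16, 1994.
\bibitem{NV} M.~Nutz and M.~Voss. The convergence rate of stochastic tracking with application to optimal execution. arXiv:2608.29468, 2026.
\bibitem{Prot} E.~N. Protonotarios. Slope overload noise in differential pulse code modulation systems. \emph{Bell System Tech. J.}, 46, 1967.
\bibitem{Spitzer} F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.}, 82, 1956.
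\bibitem{Yaglom} A.~M. Yaglom. \emph{Correlation Theory of Stationary and Related Random Functions I}. Springer, 1987.
\end{thebibliography}

\end{document}
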